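\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Exact conditions for the Pickands process]{On the weak limits of the Pickands process: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fall and Lo showed that the Pickands process $P_n(s)$ is asymptotically Gaussian on compact subintervals of $(0,1)$ when the distribution function $F$ lies in an extremal domain and satisfies two rate conditions. We find the necessary and sufficient condition for this convergence, for arbitrary $F$, any intermediate sequence $k$, any interval $[a,b]$ and a free choice of centering. When $k$ is nondecreasing, no other continuous limit can occur: if $\sqrt k(P_n-c_n)$ has such a limit on one interval, however short, then $F$ lies in an extremal domain and the limit is the Gaussian one up to a drift. Convergence holds for all sequences $k$ if and only if $F$ satisfies the von Mises condition. It then extends to both ends of $(0,1)$ with the weight $(1-s)\log(1/s)$, which cannot be improved in general.
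\end{abstract}

\maketitle

\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be the ordered values of $n$ independent observations from an arbitrary distribution function $F$. A sequence of integers $k=k(n)$ is called \emph{intermediate} if $k\to\infty$ and $k/n\to0$. The object of this paper is the Pickands process
\[
P_n(s)=\frac1{\log(1/s)}\log\frac{X_{n-k+1,n}-X_{n-[k/s]+1,n}}{X_{n-[k/s]+1,n}-X_{n-[k/s^2]+1,n}},\qquad \sqrt{k/n}\le s<1 .
\]
Its value at $s=1/2$ is the estimator of Pickands \cite{pick75}. It estimates $\gamma\in\mathbb R$ when $F$ belongs to the domain of attraction $D(G_\gamma)$ of $G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$.

Asymptotic normality of $P_n(1/2)$ is due to Dekkers and de Haan \cite{ddh}. Drees \cite{drees95}, Yun \cite{yun} and Segers \cite{segers} treated mixtures and more general families, and Li and Polak \cite{lipolak} treated a version based on tail averages. These results use second order conditions, as do the Gaussian approximations of the tail quantile process in \cite{drees98,dhf}. Fall and Lo \cite[Theorem 1]{fl} proved weak convergence of the normalized process in $\ell^\infty([a,b])$, $0<a<b<1$. They assume that $F\in D(G_\gamma)$, that
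\begin{equation}
k\to\infty,\qquad k/n\to0,\qquad (\log\log n)/k\to0, \tag{K}
\end{equation}
and that the auxiliary functions in the Karamata or de Haan representation of $F^{-1}$ are $o(k^{-1/2})$ on the relevant range.

All these conditions are sufficient ones. Here we determine exactly when the convergence holds (Theorem \ref{t1}), which limits are possible (Theorem \ref{t2}), and for which $F$ it holds for every $k$ (Theorem \ref{t3}). In the last case we also remove the restriction to compact intervals.

Sufficiency on compact intervals is a delta method argument. Under von Mises conditions it is essentially contained in the work of Cooil \cite{cooil} on intermediate order statistics. The new parts are the converse statements and the treatment of the endpoints. Converse theorems are known for the Hill estimator \cite{mason,ghrs}. Limit laws of single order statistics and of intermediate sums were studied in \cite{bdh,cm}, and we borrow from that literature the use of Helly's theorem for rescaled increments of $F^{-1}$. Our additional difficulty is that $P_n$ mixes three order statistics nonlinearly and that the centering is unknown, so the tail of $F$ has to be recovered from the fluctuations alone.

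\section{Results}

We begin with notation. Put $Q(u)=F^{-1}(1-u)$, and let $p_n(s)$ be obtained from $P_n(s)$ by replacing each $X_{n-j+1,n}$ with $Q(j/n)$. As in \cite{fl}, set
\[
\kappa_n=\sqrt k\,(P_n-p_n),\qquad \kappa_n^*=\sqrt k\,(P_n-\gamma).
\]
Our $\gamma$ is the $K(\gamma)$ of that paper. Weak convergence is denoted by $\Rightarrow$. Convergence on an interval is understood to include that the centering is finite there for large $n$, and that all the spacings involved are positive with probability tending to one.

Let $W$ be a standard Wiener process and $h(t)=h_\gamma(t)=\int_1^tx^{-\gamma-1}dx$. For $t>1$ define
\[
\delta_\gamma(t)=\frac{t^{-\gamma-2}}{h(t)},\qquad \beta_\gamma(t)=(t+t^{1+\gamma})\,\delta_\gamma(t),
\]
\begin{equation}\label{Z}
Z_\gamma(t)=-\frac{W(1)}{h(t)}+\beta_\gamma(t)W(t)-\delta_\gamma(t)W(t^2),\qquad
\G_\gamma(s)=\frac{Z_\gamma(1/s)}{\log(1/s)} .
\end{equation}
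Write $\Gamma_\gamma$ for the covariance of $\G_\gamma$. It corrects the formula printed in \cite{fl}. For example, $\Gamma_0(s,s')=(1-s)^2/(\log s\log s')^2$ when $s'\le s^2$.

Fix $0<a<b<1$ and put $I=[1/b,1/a]$ and $T=\{1\}\cup I\cup\{t^2:t\in I\}$. We say that $(\mathrm C_\gamma)$ holds if there are numbers $\sigma_n>0$ such that
\begin{equation}
\sup_{t\in T}\left|\frac{Q(k/n)-Q(kt/n)}{\sigma_n}-h(t)\right|\to0 \tag{C1}
\end{equation}
and, for every real $x$,
\begin{equation}
\sup_{t\in T}\left|\sqrt k\,\frac{Q(kt/n)-Q((kt+x\sqrt k)/n)}{\sigma_n}-x\,t^{-\gamma-1}\right|\to0. \tag{C2}
\end{equation}
No rate is required in (C1).

\begin{theorem}\label{t1}
Let $F$ be arbitrary, $k$ intermediate, $\gamma\in\mathbb R$ and $0<a<b<1$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sqrt k(P_n-c_n)\Rightarrow\G_\gamma$ in $\ell^\infty([a,b])$ for some deterministic functions $c_n$.
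\item[(ii)] $\kappa_n\Rightarrow\G_\gamma$ in $\ell^\infty([a,b])$.
\item[(iii)] $(\mathrm C_\gamma)$ holds.
\end{itemize}
In this case the admissible centerings are exactly those with $\sqrt k\sup_{[a,b]}|c_n-p_n|\to0$. In particular, $\kappa_n^*\Rightarrow\G_\gamma$ if and only if $(\mathrm C_\gamma)$ holds and $\sqrt k\sup_{[a,b]}|p_n-\gamma|\to0$.
\end{theorem}

Condition $(\mathrm C_\gamma)$ holds whenever $\sqrt k$ times the difference in (C1) converges to a continuous function, uniformly on a neighbourhood of $T$. This is the situation under the usual second order condition with finite asymptotic bias. It is also the situation in \cite{fl}, where the limit is zero, so that $\sqrt k(p_n-\gamma)\to0$ uniformly as well.

The next theorem assumes nothing about the limit except continuity.

\begin{theorem}\label{t2}
Let $F$ be arbitrary, $k$ intermediate and nondecreasing, and $0<a<b<1$. Suppose that $\sqrt k(P_n-c_n)\Rightarrow Y$ in $\ell^\infty([a,b])$, where the $c_n$ are deterministic and $Y$ has continuous paths. Then there is $\gamma\in\mathbb R$ such that $F\in D(G_\gamma)$, condition $(\mathrm C_\gamma)$ holds, and $Y$ is distributed as $\G_\gamma$ plus a deterministic function.
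\end{theorem}

We say that $F$ satisfies $(\mathrm{VM}_\gamma)$ if $Q$ is locally absolutely continuous on some interval $(0,u_0)$ and $-Q'$ has a positive version $g$ which is regularly varying at $0$ with index $-\gamma-1$. This is the quantile form of the von Mises condition, or differentiable domain of attraction \cite{pick86}. Put
\[
w(s)=(1-s)\log(1/s).
\]
The process $w\G_\gamma$ extends continuously to $[0,1]$, with values $-\gamma_+W(1)$ at $0$ and $0$ at $1$. Here and below $x_\pm=\max(\pm x,0)$.

\begin{theorem}\label{t3}
For arbitrary $F$ and $\gamma\in\mathbb R$, the following are equivalent.
\begin{itemize}
\item[(i)] $F$ satisfies $(\mathrm{VM}_\gamma)$.
\item[(ii)] There are $0<a<b<1$ such that $\kappa_n\Rightarrow\G_\gamma$ in $\ell^\infty([a,b])$ for every sequence satisfying {\rm(K)}.
\item[(iii)] There is $u_*\in(0,1)$ such that, for every intermediate sequence,
\[
\{w(\bar s)\kappa_n(\bar s),\ 0\le s\le1\}\Rightarrow w\G_\gamma\quad\text{in }\ell^\infty([0,1]),
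\]
where $\bar s$ is the point of $J_n=[\sqrt{k/(u_*n)},\,k/(k+1)]$ nearest to $s$.
\end{itemize}
\end{theorem}

The range $J_n$ runs from spacings of consecutive order statistics to spacings covering a fixed fraction of the sample. Section \ref{sharp} shows that the weight is sharp, and that monotonicity of $k$ cannot be dropped from Theorem \ref{t2}.

\section{Proof of the results}

We may take $X_{n-j+1,n}=Q(U_{j,n})$ with $U_{j,n}=S_j/S_{n+1}$, where the $S_j$ are partial sums of independent standard exponential variables. Since $\sqrt k(n/S_{n+1}-1)=o_p(1)$, Donsker's theorem gives
\begin{equation}\label{V}
V_n(t):=\sqrt k\Big(\frac nkU_{[kt],n}-t\Big)\Rightarrow W(t)
\end{equation}
in $\ell^\infty([1,M])$ for every $M$. We work with $t=1/s$ and fix an interior point $t_0$ of $I$. Put $\varepsilon=k^{-1/2}$, $q_n(t)=-Q(kt/n)$ and
\begin{gather*}
A_n(t)=q_n(t)-q_n(1),\qquad B_n(t)=q_n(t^2)-q_n(t),\\
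D_{n,t}(x)=\sqrt k\,\{q_n(t+\varepsilon x)-q_n(t)\}.
\end{gather*}
The functions $q_n$ and $D_{n,t}$ are nondecreasing, and $D_{n,t}(0)=0$.

\subsection{Sufficiency in Theorem \ref{t1}}
Assume $(\mathrm C_\gamma)$. By monotonicity, (C2) holds locally uniformly in $x$. Hence, uniformly in $t\in T$,
\begin{equation}\label{tq}
\begin{split}
\sqrt k\,\frac{Q([kt]/n)-X_{n-[kt]+1,n}}{\sigma_n}
&=\frac{D_{n,t}(V_n(t))-D_{n,t}(\varepsilon([kt]-kt))}{\sigma_n}\\
&=h'(t)V_n(t)+o_p(1).
\end{split}
\end{equation}
The two spacings in $p_n(1/t)$, divided by $\sigma_n$, tend uniformly on $I$ to $h(t)$ and $h(t^2)-h(t)=t^{-\gamma}h(t)$. Expanding the logarithms, we obtain uniformly on $I$
\[
\kappa_n(1/t)\log t=\frac{h'(t)V_n(t)-V_n(1)}{h(t)}-\frac{h'(t^2)V_n(t^2)-h'(t)V_n(t)}{t^{-\gamma}h(t)}+o_p(1).
\]
By \eqref{V} this converges weakly to $Z_\gamma$. Thus (iii) implies (ii), and (ii) trivially implies (i).

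\subsection{The form of a continuous limit}

\begin{lemma}\label{l1}
Suppose that $Z_n(t):=\sqrt k\,\{P_n(1/t)-c_n(1/t)\}\log t$ converges weakly in $\ell^\infty(I)$ to a continuous process $Z$.

{\rm(a)} For large $n$, $A_n$ and $B_n$ are positive on $I$. For each $M$, the ratios
\[
\frac{D_{n,1}(x)}{A_n(t)},\qquad \frac{D_{n,t}(x)}{A_n(t)},\qquad \frac{D_{n,t}(x)}{B_n(t)},\qquad \frac{D_{n,t^2}(x)}{B_n(t)}
\]
are $O(1)$ uniformly in $t\in I$ and $|x|\le M$. The increments of $\log A_n$ and $\log B_n$ between $t,t'\in I$ are uniformly $O(|t-t'|+\varepsilon)$.

{\rm(b)} Every sequence of indices tending to infinity has a subsequence along which, uniformly in $t\in I$ and locally uniformly in $x$,
\begin{gather*}
\frac{A_n(t)}{A_n(t_0)}\to A(t),\qquad \frac{B_n(t)}{B_n(t_0)}\to B(t),\qquad \frac{A_n(t)}{A_n(t)+B_n(t)}\to\pi(t),\\
\frac{D_{n,t}(x)}{A_n(t)}\to(1-\pi(t))\beta(t)x,\quad \frac{D_{n,t}(x)}{B_n(t)}\to\pi(t)\beta(t)x,\quad \frac{D_{n,t^2}(x)}{B_n(t)}\to\delta(t)x,
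\end{gather*}
and $D_{n,1}/A_n(t_0)$ converges to a nondecreasing function $\phi$ at its continuity points. Here $A,B>0$ and $\beta,\delta\ge0$ are continuous, $\pi=\theta A/(\theta A+(1-\theta)B)$ for some $\theta\in[0,1]$, and
\begin{equation}\label{ode}
(\log A)'=(1-\pi)\beta,\qquad (\log B)'=2t\delta-\pi\beta .
\end{equation}
For some continuous deterministic $z$, the process $Z$ has the law of
\begin{equation}\label{rep}
z(t)-\frac{\phi(W(1))}{A(t)}+\beta(t)W(t)-\delta(t)W(t^2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: bounds.} For $\mathbf x=(x_0,x_1,x_2)$ put
\[
\Phi_{n,t}(\mathbf x)=\sqrt k\left\{\log\frac{q_n(t+\varepsilon x_1)-q_n(1+\varepsilon x_0)}{q_n(t^2+\varepsilon x_2)-q_n(t+\varepsilon x_1)}-c_n(1/t)\log t\right\}
\]
whenever both spacings are positive. Then $Z_n(t)=\Phi_{n,t}(V_n(1),V_n(t),V_n(t^2))$. Fix $M$ and consider the orthants
\[
O_+=\{x_0<-M,\ x_1>M,\ x_2<-M\},\qquad O_-=-O_+ .
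\]
The vector $(W(1),W(t),W(t^2))$ has a positive density and $I$ is compact. By \eqref{V}, the probability that $(V_n(1),V_n(t),V_n(t^2))$ lies in $O_+$ is therefore bounded below, uniformly in $t\in I$ and large $n$. The same holds for $O_-$. Since $Z_n$ is bounded in probability, there is $C$ with the following property. For large $n$ and each $t\in I$, there are points $\mathbf x_\pm\in O_\pm$ at which both spacings are positive and $|\Phi_{n,t}|\le C$.

On the cube $[-M,M]^3$, each spacing lies between its values at $\mathbf x_-$ and $\mathbf x_+$. So both are positive there, and
\[
-C\le\Phi_{n,t}(\mathbf x_-)\le\Phi_{n,t}(\mathbf x)\le\Phi_{n,t}(\mathbf x_+)\le C.
\]
With $z_n(t)=\Phi_{n,t}(\mathbf 0)$ we have
\[
\begin{split}
\Phi_{n,t}(\mathbf x)-z_n(t)={}&\sqrt k\log\Big(1+\varepsilon\frac{D_{n,t}(x_1)-D_{n,1}(x_0)}{A_n(t)}\Big)\\
&-\sqrt k\log\Big(1+\varepsilon\frac{D_{n,t^2}(x_2)-D_{n,t}(x_1)}{B_n(t)}\Big).
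\end{split}
\]
Vary one coordinate at a time. When only $x_1$ is nonzero, the two contributions have the same sign and cannot cancel. This bounds the four ratios in (a). Consequently $\log A_n$ and $\log B_n$ change by $O(\varepsilon)$ over steps of length at most $\varepsilon$, which completes (a).

It also follows that, uniformly on $I$ and on cubes,
\begin{equation}\label{add}
\Phi_{n,t}(\mathbf x)=z_n(t)-\frac{D_{n,1}(x_0)}{A_n(t)}+f_{n,t}(x_1)-\ell_{n,t}(x_2)+O(\varepsilon),
\end{equation}
where $f_{n,t}=(A_n(t)^{-1}+B_n(t)^{-1})D_{n,t}$ and $\ell_{n,t}=D_{n,t^2}/B_n(t)$. These functions are nondecreasing, vanish at $0$, and are uniformly bounded on compact sets.

\emph{Step 2: linearity.} Let $t_n,\tilde t_n\to t$ in $I$. By Helly's theorem, along a subsequence,
\[
(z_n(t_n),f_{n,t_n},\ell_{n,t_n})\to(z,f,\ell),\qquad (z_n(\tilde t_n),f_{n,\tilde t_n},\ell_{n,\tilde t_n})\to(\tilde z,\tilde f,\tilde\ell),
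\]
the functions converging at continuity points. Continuity of $Z$ gives $Z_n(t_n)-Z_n(\tilde t_n)=o_p(1)$, and (a) gives $A_n(t_n)/A_n(\tilde t_n)\to1$. From \eqref{V}, \eqref{add} and the extended continuous mapping theorem,
\begin{equation}\label{zero}
z-\tilde z+(f-\tilde f)(W(t))-(\ell-\tilde\ell)(W(t^2))=0\quad\text{a.s.}
\end{equation}
As $(W(t),W(t^2))$ has a positive density, $f-\tilde f$ and $\ell-\tilde\ell$ are constant almost everywhere.

Keep $t_n$, $f$ and $\ell$ fixed, and take $\tilde t_n=t_n+\varepsilon v$. This is allowed for all $v$ of at least one sign. We have $D_{n,\tilde t_n}(x)=D_{n,t_n}(x+v)-D_{n,t_n}(v)$ and $\tilde t_n^2=t_n^2+\varepsilon(2tv+o(1))$. So, up to additive constants, $\tilde f=f(\cdot+v)$ and $\tilde\ell=\ell(\cdot+2tv)$ almost everywhere. The Stieltjes measures of $f$ and $\ell$ are thus translation invariant, and $f,\ell$ are affine. Convergence then holds at every point, so they vanish at $0$ and are linear.

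Put $\beta_n(t)=f_{n,t}(1)$ and $\delta_n(t)=\ell_{n,t}(1)$. Since $t_n$ and the subsequence were arbitrary,
\[
f_{n,t}(x)-\beta_n(t)x\to0,\qquad \ell_{n,t}(x)-\delta_n(t)x\to0,
\]
uniformly on $I$ and locally uniformly in $x$. For general $\tilde t_n\to t$, relation \eqref{zero} now gives $(z,f,\ell)=(\tilde z,\tilde f,\tilde\ell)$. Hence $z_n,\beta_n,\delta_n$ are asymptotically equicontinuous.

\emph{Step 3: passage to the limit.} Apply the Arzel\`a--Ascoli argument to $z_n$, $\beta_n$, $\delta_n$, $\log(A_n/A_n(t_0))$ and $\log(B_n/B_n(t_0))$, and Helly's theorem to $D_{n,1}/A_n(t_0)$. Choose the subsequence so that also $A_n(t_0)/(A_n(t_0)+B_n(t_0))\to\theta$. This gives all the limits in (b). Summing the increments of $\log A_n$ and $\log B_n$ over a grid of mesh $\varepsilon$ gives \eqref{ode}. Finally \eqref{add} and \eqref{V} give \eqref{rep}.
\end{proof}

\subsection{What the covariance determines}
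Consider processes on $I$ of the form
\begin{equation}\label{form}
Z(t)=-\alpha(t)\xi+\beta(t)W(t)-\delta(t)W(t^2),
\end{equation}
where $\alpha,\beta,\delta$ are continuous, $\beta,\delta\ge0$, and $\xi$ is a square integrable function of $W(1)$. Such a process is the sum of the independent processes
\begin{align*}
\eta(t)&=(\beta(t)-\delta(t))W(1)-\alpha(t)\xi,\\
N(t)&=\beta(t)\{W(t)-W(1)\}-\delta(t)\{W(t^2)-W(1)\}.
\end{align*}
For $t\le u\le t^2$,
\begin{equation}\label{covN}
\begin{split}
\Cov(N(t),N(u))={}&(t-1)\beta(t)\{\beta(u)-\delta(u)\}\\
&+\delta(t)\{(t^2-1)\delta(u)-(u-1)\beta(u)\}.
\end{split}
\end{equation}

Fix $t_*\in I$ other than the right endpoint. We work with germs: functions are identified if they agree on some interval $(t_*,t_1)$, and kernels if they agree on some square $(t_*,t_1)^2$. A nonzero continuous germ remains nonzero after multiplication by a nonzero polynomial. A kernel has finite rank if it is a finite sum of products $f_1(t)f_2(u)$. Its rank is then the dimension of the span of its sections on a small square. Put
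\[
K(t,u)=\beta(t)\beta(u)+(t+u)\delta(t)\delta(u),
\]
and let $\V$ be the span of its sections. Note that $K$ and $\beta$ determine $\delta$. We write $\mathcal P_d$ for the real polynomials of degree at most $d$.

\begin{lemma}\label{l2}
Let $Z$ and $\tilde Z$ be of the form \eqref{form} and have the same covariance.

{\rm(a)} $K=\tilde K$ as germs.

{\rm(b)} Suppose $\dim\V\ge2$. Then $\V=\spn(\beta,\delta,t\delta)$. If $\V=\omega\mathcal P_d$ for a germ $\omega$ and $d\in\{1,2\}$, then $\beta=\omega R$ and $\tilde\beta=\omega\tilde R$ with $R,\tilde R\in\mathcal P_d$ and
\begin{equation}\label{RR}
R(t)R(-t)=\tilde R(t)\tilde R(-t).
\end{equation}
If $\V$ is not of this form, then $\beta=\tilde\beta$ as germs.

{\rm(c)} Among the processes \eqref{form} with $\xi=W(1)$ and a prescribed covariance, $\alpha(t_*)$ takes only finitely many values.
\end{lemma}

\begin{proof}
(a) Work on $J=(t_*,t_1)\subset I$ with $t_1\le t_*^2$. The right side of \eqref{covN} has finite rank on $J^2$. For $t>u$ it exceeds $\Cov(N(t),N(u))$ by $(t-u)K(t,u)$. The covariance of $\eta$ has rank at most two. Therefore
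\[
\Xi(t,u)=(t-u)_+\{K(t,u)-\tilde K(t,u)\}
\]
has finite rank on $J^2$. The finite-dimensional spaces $\spn\{\Xi(t,\cdot):t_*<t<t'\}$ of functions on $J$ decrease as $t'\downarrow t_*$, so they are eventually constant. Their elements vanish at all $u\ge t'$, so the eventual space is $\{0\}$. Thus $K=\tilde K$ below the diagonal of a small square, and on the whole square by symmetry and continuity.

(b) Clearly $\V\subset\spn(\beta,\delta,t\delta)$. Equality holds if these three germs are independent, because $K$ then has rank three. Otherwise it holds by dimension. The same applies to $\tilde Z$. If $\V=\omega\mathcal P_d$, then $K=\tilde K$ becomes a polynomial identity after removing the factor $\omega(t)\omega(u)$. Setting $u=-t$ in it gives \eqref{RR}.

Suppose $\V$ is not of this form. Then $\dim\V=3$, since dimension two means $\V=\delta\mathcal P_1$. The space $\V_0=\{v\in\V:tv\in\V\}$ contains $\delta$ and $\tilde\delta$. If $\dim\V_0\ge2$, then $\V_0\cap t\V_0\ne\{0\}$, so some $\omega\ne0$ satisfies $\omega,t\omega,t^2\omega\in\V$. This is excluded. Hence $\tilde\delta=c\delta$ for a constant $c$, and
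\[
\tilde\beta(t)\tilde\beta(u)=\beta(t)\beta(u)+(1-c^2)(t+u)\delta(t)\delta(u).
\]
The right side has rank three unless $c^2=1$. So $c^2=1$ and $\tilde\beta=\beta$.

(c) Here $\Var Z=(\beta-\delta-\alpha)^2+\Var N$. It is therefore enough to show that only finitely many germs $\beta$ occur. If $\dim\V\ge2$ this follows from (b), because \eqref{RR} has finitely many solutions $\tilde R$ by unique factorization. If $K=0$, then $\beta=0$.

Let $\dim\V=1$. The case $\delta=0$ gives at most one germ $\beta$. If $\delta\ne0$, then $\beta=(p+\nu t)\delta$ for some constants $p,\nu$, and rank one forces $p\nu=-1/2$. With $c=1/(2\nu^2)$ we get
\[
\beta=\nu(t-c)\delta,\qquad K(t,u)=\omega(t)\omega(u),\qquad \omega=\nu(t+c)\delta .
\]
So $K$ and $c$ determine $\beta$. Substitution in \eqref{covN} gives
\[
\Cov(N(t),N(u))=\omega(t)\omega(u)\{\min(t,u)-1-H(t,u)\},
\]
\[
H(t,u)=\frac{(t-1)(u-1)+\nu(t-c)(t-1)+\nu(u-c)(u-1)}{\nu^2(t+c)(u+c)} .
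\]
Suppose that another solution has $\tilde c\ne c$. In the basis $1,t,(t+c)^{-1},(t+\tilde c)^{-1}$, the upper left block of the matrix of $H-\tilde H$ is
\[
\begin{pmatrix}2(c-\tilde c)&0&*\\0&0&1/\nu\\ *&1/\nu&*\end{pmatrix},
\]
with determinant $-2(c-\tilde c)/\nu^2\neq0$. But $\omega(t)\omega(u)(H-\tilde H)(t,u)$ is the difference of the covariances of $\eta$ and $\tilde\eta$, each of which has rank at most one. This contradiction shows that $c$ is unique.
\end{proof}

\subsection{Necessity in Theorem \ref{t1}}
Assume (i), and take a subsequence as in Lemma \ref{l1}(b). The process \eqref{rep} has the law of $Z_\gamma$, so $\xi=\phi(W(1))$ is square integrable and Lemma \ref{l2} applies.

\emph{Step 1: $\beta=\beta_\gamma$ and $\delta=\delta_\gamma$.} The kernel $K$ of $Z_\gamma$ has rank two for $\gamma\in\{-1,0\}$ and rank three otherwise. Thus $\V=\delta_\gamma\spn(1,t,t^{1+\gamma})$. If $\V=\omega\mathcal P_d$, then $\delta_\gamma/\omega$ has degree at most one and $t^{1+\gamma}\delta_\gamma/\omega$ has degree at most two. This forces $\gamma\in\{-2,-1,0,1\}$. For any other $\gamma$, Lemma \ref{l2}(b) gives $\beta=\beta_\gamma$ as germs.

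For $\gamma=-2$ take $\omega=\delta_\gamma/t$, and for $\gamma=-1,0,1$ take $\omega=\delta_\gamma$. Then $\beta_\gamma/\omega$ is respectively
\[
1+t^2,\qquad 1+t,\qquad 2t,\qquad t+t^2 .
\]
Since $\beta\ge0$ and $t>1$, equation \eqref{RR} leaves only two alternatives to $\beta=\beta_\gamma$.

The first is $\gamma=1$ and $\beta=(t^2-t)\delta_\gamma$. Equality of the kernels $K$ then gives $\delta(t)\delta(u)=(1+2tu)\delta_\gamma(t)\delta_\gamma(u)$. This is impossible, since the right side has rank two.

The second is $\gamma=-1$ and $\beta=(t-1)\delta_\gamma$, which gives $\delta=\sqrt3\,\delta_\gamma$. The component $\eta$ of $Z_{-1}$ vanishes. By \eqref{covN}, with $x=t-1$ and $y=u-1$, the covariance of $\eta/\delta_\gamma$ for the alternative process must be
\[
(\sqrt3-1)(x^2+y^2)+2xy-2x-2y .
\]
This kernel has rank three, which is again impossible. As $t_*$ was arbitrary, $\beta=\beta_\gamma$ and $\delta=\delta_\gamma$ on $I$.

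\emph{Step 2: $A$, $\pi$ and $\phi$.} Put
\[
r(t)=h(t)\{\beta_\gamma(t)-\delta_\gamma(t)\}=1+(1-t^{-1})(t^{-\gamma-1}-1).
\]
By Step 1, $\eta$ has the same covariance as $(r-1)W(1)/h$. Hence there is a centered square integrable variable $\zeta$ such that, for each $t\in I$,
\begin{equation}\label{xi}
\frac{h(t)}{A(t)}(\xi-\mathbb E\xi)=r(t)W(1)-(r(t)-1)\zeta\quad\text{a.s.}
\end{equation}
Let $\tau=\Cov(\xi,W(1))$. Taking covariances with $W(1)$ gives $\tau h/A=L$ on $I$, where $L=1+\mathrm{const}\cdot(r-1)$ is analytic on $(0,\infty)$ and $L(1)=1$. In particular $\tau\ne0$.

By \eqref{ode}, $(\log(A/B))'=\beta_\gamma-2t\delta_\gamma=\gamma/t$. Hence $1-\pi=(1-\vartheta)/(1-\vartheta+\vartheta t^\gamma)$ for some $\vartheta\in[0,1]$. Since $\beta_\gamma=(1+t^\gamma)h'/h$, the first equation in \eqref{ode} reads
\[
h'L-hL'=\frac{(1-\vartheta)(1+t^\gamma)}{1-\vartheta+\vartheta t^\gamma}\,h'L .
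\]
By analyticity this holds on $(0,\infty)$. At $t=1$ it gives $\vartheta=1/2$, and then $L\equiv1$. Therefore
\[
A=\tau h,\qquad \tau=1/h(t_0),\qquad \pi=t^\gamma/(1+t^\gamma).
\]
The left side of \eqref{xi} no longer depends on $t$. Either $r\equiv1$, or $r$ is nonconstant on $I$ and $\zeta=W(1)$. In both cases $\xi-\mathbb E\xi=\tau W(1)$. So the monotone function $\phi$ is affine with slope $\tau$. Being continuous, it satisfies $\phi(0)=\lim D_{n,1}(0)/A_n(t_0)=0$.

\emph{Step 3: conclusion.} Take $\sigma_n=A_n(t_0)/h(t_0)$. The limits in Lemma \ref{l1}(b) now state that $A_n/\sigma_n\to h$ and $B_n/\sigma_n\to t^{-\gamma}h$ uniformly on $I$, and that $D_{n,t}(x)/\sigma_n\to xh'(t)$ uniformly on $T$. Neither $\sigma_n$ nor these limits depend on the subsequence. So $(\mathrm C_\gamma)$ holds.

Finally, suppose that $\kappa_n$ and $\kappa_n+\sqrt k(p_n-c_n)$ both converge to $\G_\gamma$. Evaluating them along any convergent sequence $s_n\in[a,b]$ gives $\sqrt k(p_n-c_n)(s_n)\to0$. This proves the assertion about centerings, its converse being obvious.\qed

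\subsection{Proof of Theorem \ref{t2}}
Put $u_n=k(n)/n$, and let $n(u)$ be the last index with $u_n\ge u$. Since $k$ is nondecreasing, $u_{n+1}\ge nu_n/(n+1)$. Hence $u_{n(u)}\sim u$ as $u\to0$.

\emph{Step 1: a limiting quantile function.} Let $\mu(u)=Q(ut_0)-Q(ut_0^2)$, so that $\mu(u_n)=B_n(t_0)$. Summing the bounds of Lemma \ref{l1}(a) over steps of length at most $\varepsilon$ gives
\[
\mu(xu_n)/\mu(u_n)=1+O(|x-1|+\varepsilon)
\]
for $x$ in a fixed neighbourhood of $1$. Thus $\mu(xu)/\mu(u)\in[1/2,2]$ for $x$ near $1$ and small $u$. By iteration, this ratio stays between positive constants for $x$ in any compact subset of $(0,\infty)$. Telescoping along the points $vt_0^j$ shows that the nondecreasing functions
\begin{equation}\label{qv}
x\mapsto\frac{Q(v)-Q(vx)}{\mu(v)}
\end{equation}
are locally bounded as $v\to0$. Let $q$ be any Helly limit of them, along $v=v_i\to0$.

\emph{Step 2: smoothness.} Fix $\lambda>0$ and indices $n=n_i$ with $u_n\sim\lambda v_i$. Pass to a subsequence as in Lemma \ref{l1}(b) along which $B_n(t_0)/\mu(v_i)$ also converges, necessarily to a positive limit. Then $D_{n,t}(x)/\mu(v_i)\to x\,d(t)$ uniformly on $I$ and locally uniformly in $x$, for a continuous function $d$. Summation gives, uniformly in $t,t'\in I$,
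\begin{equation}\label{sum}
\frac{q_n(t')-q_n(t)}{\mu(v_i)}=\int_t^{t'}d(y)\,dy+o(|t'-t|+\varepsilon).
\end{equation}
So $q$ is $C^1$ in the interior of $\lambda I$, with $d(t)=\lambda q'(\lambda t)$. As $\lambda$ is arbitrary, $q$ is $C^1$ on $(0,\infty)$, and \eqref{qv} converges locally uniformly along $v_i$. The same summation works on $\{t^2:t\in I\}$. Hence
\begin{equation}\label{Dq}
D_{n,t}(x)/\mu(v_i)\to x\lambda q'(\lambda t)
\end{equation}
for $t\in T\setminus\{1\}$.

To include $t=1$, let $n'=n(u_n/t_0)$. Then $n'\ge n$, so $k(n')\ge k(n)$, and $u_{n'}\sim(\lambda/t_0)v_i$. Along a further subsequence, apply \eqref{sum} to the indices $n'$, with $t=u_n/u_{n'}\to t_0$ and $t'=t(1+xk(n)^{-1/2})$. The error is $o(k(n)^{-1/2})$, and we obtain \eqref{Dq} at $t=1$.

Moreover $B_n(t)/\mu(v_i)$ has a positive limit, so $q(\lambda t^2)>q(\lambda t)$ for all $\lambda>0$ and $t\in I$. Replacing $\lambda$ by $\lambda/t$ gives $q(\lambda t)>q(\lambda)$.

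\emph{Step 3: scale invariance.} For every $\lambda>0$, Step 2 shows that \eqref{rep} is, apart from its drift, of the form \eqref{form} with $\xi=W(1)$ and
\[
\alpha(t)=\alpha_\lambda(t)=\frac{\lambda q'(\lambda)}{q(\lambda t)-q(\lambda)} .
\]
Its covariance is that of $Y(1/t)\log t$, whatever $\lambda$ is. By Lemma \ref{l2}(c), for $t$ interior to $I$, the continuous function $\lambda\mapsto\alpha_\lambda(t)$ takes finitely many values. It is therefore constant. Since $q$ is not constant, this value is positive, and so $q'>0$ everywhere.

Differentiating $1/\alpha_\lambda(t)$ in $t$, we see that $q'(\lambda t)/q'(\lambda)$ does not depend on $\lambda$. The numbers $t>0$ with this property form a multiplicative group containing an interval, so all $t>0$ have it. Thus $q'/q'(1)$ is continuous and multiplicative. Since $q(1)=0$ and $q(t_0^2)-q(t_0)=1$,
\[
q=\frac{h_\gamma}{h_\gamma(t_0^2)-h_\gamma(t_0)}\qquad\text{for some }\gamma\in\mathbb R .
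\]
By \eqref{Dq}, the process \eqref{rep} is $z+Z_\gamma$. Absorbing $z$ in the centering and applying Theorem \ref{t1} gives $(\mathrm C_\gamma)$.

Condition (C1) cannot hold for two values of $\gamma$, since distinct functions $h_\gamma$ are not proportional on $I$. So all Helly limits of \eqref{qv} coincide, and \eqref{qv} converges to a positive multiple of $h_\gamma(x)$ for every $x>0$. By de Haan's criterion \cite[Theorem 1.1.6]{dhf}, this means that $F\in D(G_\gamma)$.\qed

\subsection{Proof of Theorem \ref{t3}}
Clearly (iii) implies (ii).

\emph{{\rm(ii)} implies {\rm(i)}.} By Theorem \ref{t1}, $(\mathrm C_\gamma)$ holds with $\sigma_n=A_n(t_0)/h(t_0)$ for every sequence satisfying (K). For large integers $m$ put $\sigma(m)=\{Q(1/m)-Q(t_0/m)\}/h(t_0)$ and
\[
e(m)=\sup_{j\ge m}\,\sup_{t\in I}\left|\sqrt j\,\frac{Q(t/m)-Q((t+j^{-1/2})/m)}{\sigma(m)}-h'(t)\right|,
\]
where $j$ is an integer, and $e(m)=\infty$ if $\sigma(m)=0$.

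We claim that $e(m)\to0$. Otherwise there are $j_i\ge m_i\to\infty$, with $m_ij_i$ strictly increasing, for which the inner supremum stays away from zero. Put $k(m_ij_i)=j_i$, and $k(n)=[\sqrt n]$ for all other $n$. This sequence satisfies (K) and violates $(\mathrm C_\gamma)$.

Summing increments and letting $j\to\infty$ gives, for $t,t'\in I$,
\[
\left|\frac{Q(t/m)-Q(t'/m)}{\sigma(m)}-\{h(t')-h(t)\}\right|\le e(m)|t'-t| .
\]
So $Q$ is Lipschitz on $m^{-1}I$ for large $m$. The interiors of these intervals cover some $(0,u_0)$. Let $g$ be the upper right Dini derivative of $-Q$. Then $|g(t/m)/(m\sigma(m))-h'(t)|\le e(m)$ at every interior point $t$ of $I$. Taking $m=[t_0/u]$ shows that $g(u)>0$ for small $u$, and that $g(xu)/g(u)\to x^{-\gamma-1}$ for $x$ near $1$. Iteration extends this to all $x>0$.

\emph{{\rm(i)} implies {\rm(iii)}.} We use two facts from \cite[Section 1.5]{bgt}. First, $g(xu)/g(u)\to x^{-\gamma-1}$ locally uniformly in $x>0$. Second, if $\gamma>0$ and $u_*$ is small and fixed, then $\int_u^{u_*}g\sim ug(u)/\gamma$ as $u\to0$.

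The first fact gives $(\mathrm C_\gamma)$ for all $a,b$, with $\sigma_n=(k/n)g(k/n)$, and it gives \eqref{tq} uniformly on $[1,2]$. So $\kappa_n\Rightarrow\G_\gamma$ on compact subintervals. Choose $u_*<u_0/4$ such that $g(xu)/g(u)$ lies between two positive constants for $u\le2u_*$ and $x\in[1/2,2]$. With probability tending to one $U_{[u_*n],n}<2u_*$, and then all the spacings needed on $J_n$ are positive.

It remains to prove that, for every $\epsilon>0$,
\begin{gather}
\lim_{M\to\infty}\limsup_n\mathbb P\Big(\sup_{s\in J_n,\,s\le1/M}|\kappa_n(s)\log(1/s)+\gamma_+V_n(1)|>\epsilon\Big)=0,\label{e0}\\
\lim_{b\uparrow1}\limsup_n\mathbb P\Big(\sup_{s\in J_n,\,s\ge b}w(s)|\kappa_n(s)|>\epsilon\Big)=0.\label{e1}
\end{gather}
For $i<j$ put $d_{ij}=Q(i/n)-Q(j/n)$, $\hat d_{ij}=Q(U_{i,n})-Q(U_{j,n})$ and $\Lambda_{ij}=\log(\hat d_{ij}/d_{ij})$. Then
\[
\kappa_n(1/t)\log t=\sqrt k\,(\Lambda_{k,[kt]}-\Lambda_{[kt],[kt^2]}).
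\]

\emph{Proof of \eqref{e0}.} The variables $\rho_j=nU_{j,n}/j-1$ form a reverse martingale in $j$. By Doob's inequality,
\begin{equation}\label{doob}
\mathbb E\max_{l\le j\le n}\rho_j^2\le4\,\mathbb E\rho_l^2\le8/l .
\end{equation}
Write $g_j=(j/n)g(j/n)$. For $j\le u_*n$ we have $|Q(U_{j,n})-Q(j/n)|\le Cg_j|\rho_j|$ when $|\rho_j|\le1/2$, and $d_{ij}\ge C^{-1}\max(g_i,g_j)$ when $j\ge2i$. Use these bounds at the ranks $[kt]$ and $[kt^2]$, and \eqref{tq} at the rank $k$. Uniformly for $t\ge M\ge4$ with $1/t\in J_n$,
\[
\Big|\kappa_n(1/t)\log t+\frac{\sigma_n}{d_{k,[kt]}}V_n(1)\Big|\le C'\sqrt k\max_{j\ge[kM]}|\rho_j|+o_p(1),
\]
where $C'$ does not depend on $M$. By monotonicity and the two facts above, uniformly on the same range,
\[
\gamma_+-o(1)\le\frac{\sigma_n}{d_{k,[kt]}}\le\frac1{h(M)}+o(1).
\]
Since $1/h(M)\to\gamma_+$, \eqref{doob} yields \eqref{e0}.

\emph{Proof of \eqref{e1}.} Let $b^2\ge1/2$ and $1+1/k\le t\le1/b$. Let $(i,j)$ be $(k,[kt])$ or $([kt],[kt^2])$, and put $m=j-i$. Then $m\ge k(t-1)/2$, so $(1-1/t)\sqrt k\le2m/\sqrt k$. It suffices to bound $m|\Lambda_{ij}|/\sqrt k$.

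With probability tending to one, the following three statements hold. For all $k\le i<j\le2k$, the ratio $\hat d_{ij}/d_{ij}$ lies between two positive constant multiples of $(S_j-S_i)/m$. The first $2k$ exponential variables lie in $[k^{-2},k]$. Their averages over blocks of length greater than $k^{1/3}$ all lie in $[1/2,2]$. The first statement follows from the bounds on $g$, and the other two from union and Chernoff bounds.

On this event, $m|\Lambda_{ij}|/\sqrt k=O(k^{-1/6}\log k)$ for $m\le k^{1/3}$. For larger $m$, the ratio $\hat d_{ij}/d_{ij}$ lies in a fixed compact subset of $(0,\infty)$. Since $d_{ij}\ge C^{-1}\sigma_nm/k$,
\[
\frac m{\sqrt k}|\Lambda_{ij}|\le C'\sqrt k\,\frac{|\hat d_{ij}-d_{ij}|}{\sigma_n}.
\]
The right side is at most $C'$ times the oscillation of the process \eqref{tq} on $[1,b^{-2}]$. That process has the continuous limit $h'W$, and \eqref{e1} follows.\qed

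\section{Applications}

Fall and Lo apply their theorem to integrals of $P_n$ over compact subintervals. Theorem \ref{t3} allows measures that reach both endpoints, with no restriction on the intermediate sequence.

\begin{theorem}
Let $F$ satisfy $(\mathrm{VM}_\gamma)$, let $k$ be intermediate, and let $m$ be a finite signed measure on $(0,1)$ with $\int w^{-1}d|m|<\infty$. Then
\[
\sqrt k\int_{J_n}(P_n-p_n)\,dm\Rightarrow\mathcal N\Big(0,\iint\Gamma_\gamma(s,s')\,dm(s)\,dm(s')\Big).
\]
\end{theorem}

\begin{proof}
Integrate the process of Theorem \ref{t3}(iii) against the finite signed measure $w^{-1}dm$. The total variation of this measure outside $J_n$ tends to zero.
\end{proof}

Theorem \ref{t1} also settles the case of rounded data. Let $F$ satisfy $(\mathrm{VM}_\gamma)$, and replace every observation by its integer part. For the rounded distribution, $\kappa_n\Rightarrow\G_\gamma$ on $[a,b]$ if and only if
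\[
\sqrt k=o\big((k/n)g(k/n)\big).
\]
Indeed, rounding changes $Q$ by at most $1$, so this condition preserves $(\mathrm C_\gamma)$. Conversely, the rounded quantile function has integer increments. So (C2), which must hold for every $x$, forces $\sqrt k/\sigma_n\to0$. Then (C1) gives $\sigma_n\sim(k/n)g(k/n)$. For a Pareto law with $\gamma>0$, the exact condition is $k=o(n^{2\gamma/(2\gamma+1)})$.

\section{Sharpness}\label{sharp}

\begin{lemma}
Let $\psi\ge0$ be a function on $(0,1)$, and put $\Psi_n=\sup_{J_n}\psi w|\kappa_n|$.

{\rm(a)} If $\psi$ is unbounded in every neighbourhood of $1$, then for each $\gamma$ there are $F$ satisfying $(\mathrm{VM}_\gamma)$ and $k$ satisfying {\rm(K)} for which $\Psi_n$ is not bounded in probability.

{\rm(b)} If $\psi$ is unbounded in every neighbourhood of $0$ and $\gamma>0$, then this happens for all such $F$ and $k$.
\end{lemma}

\begin{proof}
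Part (b) follows from Theorem \ref{t3}, since $w(s)\G_\gamma(s)\to-\gamma W(1)\ne0$ almost surely as $s\to0$.

For (a), choose $t_m\downarrow1$ with $t_m^2<2$ and $0<\psi_m:=\psi(1/t_m)\to\infty$. Put $e_m=\psi_m^{-1/2}+(t_m-1)^{1/4}$. Let $g(u)=(1+e_m)u^{-\gamma-1}$ on $[4^{-m}/2,4^{-m})$, and $g(u)=u^{-\gamma-1}$ elsewhere. Since $e_m\to0$, $(\mathrm{VM}_\gamma)$ holds.

Fix $m$ and let $n=4^mk\to\infty$. By the central limit theorem for sample quantiles, $V_n$ converges on $[1,2]$ to a centered Gaussian process $W_m$ with covariance $\min(t,u)-4^{-m}tu$. Since $Q$ has a corner at $4^{-m}$, at $t=t_m$ we get
\[
\begin{split}
h(t)\kappa_n(1/t)\log t\Rightarrow{}&\big\{-W_m(1)+(t^{-1}+t^{-\gamma-1})W_m(t)-t^{-\gamma-2}W_m(t^2)\big\}\\
&+e_mW_m(1)_- .
\end{split}
\]
The term in braces has variance $O(t_m-1)=o(e_m^2)$. So the probability that the limit exceeds $e_m/2$ tends to $\mathbb P(W(1)<-1/2)>1/4$. Also $(1-1/t_m)/h(t_m)\to1$ and $\psi_me_m\ge\psi_m^{1/2}$.

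Choose $k_m\ge4^m$ increasing fast enough, and put $k(4^mk_m)=k_m$ and $k(n)=[\sqrt n]$ otherwise. For large $m$ and $n=4^mk_m$ we then have $1/t_m\in J_n$ and $\mathbb P(\Psi_n>\psi_m^{1/2}/4)\ge1/4$.
\end{proof}

Finally, Theorem \ref{t2} fails for general intermediate sequences. Let $a^{-2}<3$. Put $-Q'(u)=u^{-\gamma-1}$ on the intervals $[4^{-m},3\cdot4^{-m})$ and $-Q'(u)=2u^{-\gamma-1}$ elsewhere, and take $k=[4^{-[\log\log n]}n]$. With $\sigma_n=(k/n)^{-\gamma}$, conditions (C1) and (C2) hold, except that at $t=1$ the limit in (C2) is $x-x_-$. The sufficiency argument then gives
\[
\kappa_n(1/t)\log t\Rightarrow Z_\gamma(t)+W(1)_-/h(t),
\]
a continuous process which is not Gaussian.

\end{document}
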